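# Global estimation of linear covariance models of small width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the Gaussian likelihood of a linear covariance model globally, to additive accuracy $\varepsilon$, without enumerating its critical points. The cost depends on the sample size and on a width parameter, rather than on the ML degree. For a fixed number of samples we obtain a fully polynomial approximation scheme for Brownian motion trees, polynomial time for covariance graphs of bounded treewidth, and quasi-polynomial time for the exact likelihood of Toeplitz and ARMA models of any order. Except for trees, the guarantee refers to parameters with polynomially bounded conditioning. The method also computes marginal likelihoods and samples from posteriors.

## 1. Introduction

A linear covariance model consists of the positive definite matrices in a linear space $\mathcal L$ of symmetric $n\times n$ matrices [And70]. Given the covariance matrix $S$ of $N$ samples, one wishes to maximize
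$$\ell(\Sigma)=-\log\det\Sigma-\operatorname{tr}(S\Sigma^{-1}),\qquad \Sigma\in\mathcal L .$$
When $N$ is large compared to $n$, this problem is usually well behaved [ZUR17]. The classical applications lie at the other extreme: one observes a single time series, or a few traits on many species. The iterative methods in use [BLW82, CDR07] are local, and standard ARMA software is known to miss the global maximum [WI23]. See [BW25] for a recent study of the Toeplitz landscape.

Sturmfels, Timme and Zwiernik [STZ19] obtained a global method by computing all complex critical points. Related algebraic methods for time series appear in [HKP22, AR26]. The number of critical points for generic data, the ML degree, can be exponential even for simple models. It equals $2^{n+1}-2n-3$ for the star tree [CCMN24].

We show that this growth does not prevent global estimation in the special families of [STZ19]. We attach a *width* $w$ to a presentation of $\mathcal L$. Theorem 4.1 finds a matrix in the model whose log-likelihood is within $\varepsilon$ of the maximum over all parameters with conditioning at most $\kappa$. The exponent in its running time is quadratic in $w$ and linear in $N$. The method gives the following bounds, where $B=n\kappa/\varepsilon$.

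| Model | Operations |
|---|---|
| Covariance graph of treewidth $\tau$ with $k$ colors | $B^{O((\tau+k)(\tau+k+N))}$ |
| Toeplitz, banded Toeplitz, ARMA, of any order | $\exp O(N\log^5B)$ |
| Brownian motion tree, data of aspect ratio $\Delta$ | $(n\log(2\Delta)/\varepsilon)^{O(N)}$ |

The last line needs no restriction on conditioning. In all cases $\ell$ is the exact likelihood. These are complexity bounds, and we do not claim that the algorithms are practical.

The closest earlier result we know is the exact polynomial-time algorithm of Truell et al. [THS+21] for trees and $N=1$. Our proofs draw on several known ideas:

- Trimming a dynamic program goes back to [IK75], and its use for counting appears in [GKM10].
- Mahalanabis and Štefankovič [MS12] discretized Schur complements for subset selection in Gaussian fields of bounded treewidth. See also [BFGK26].
- Our width is a numerical form of branch-width, used for integer programming in [CG07].
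- Low off-diagonal rank is the basis of fast Toeplitz solvers [MRT05] and of fast likelihood *evaluation* [CA23]. We use it for global optimization.

The paper proceeds as follows. Section 2 defines width. Section 3 shows that a partial choice of parameters affects the others only through a short signature. Section 4 derives algorithms for maximization and integration, and treats samples of arbitrary size. Section 5 concerns time series, and Section 6 concerns trees.

## 2. Models and their width

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. Let $r_\delta(X)$ be the number of singular values of $X$ that exceed $\delta$. We minimize
$$F_S(\Sigma)=\log\det\Sigma+\operatorname{tr}(S\Sigma^{-1})=-\ell(\Sigma),$$
with $F_S(\Sigma)=\infty$ unless $\Sigma$ is positive definite. We count operations on real numbers, including elementary functions and spectral decompositions of symmetric matrices.

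A *presentation* of $\mathcal L$ consists of positive semidefinite matrices $A_1,\dots,A_M$ with sum $\mathrm{Id}$, and a subspace $\Theta\subseteq\mathbb R^M$, such that
$$\mathcal L=\{\Sigma(\theta):\theta\in\Theta\},\qquad \Sigma(\theta)=\textstyle\sum_i\theta_iA_i .$$
Every model has one. It suffices that $\sum A_i$ be positive definite, since a congruence then normalizes the sum and changes $\ell$ by a constant. Note that $\|\Sigma(\theta)\|\le\max|\theta_i|$. Let $\Pi$ be the orthogonal projection onto $\Theta$.

A *decomposition* is a rooted binary tree with leaves $1,\dots,M$. We identify each vertex with the set $I$ of leaves below it. We write $J$ for the complement of $I$, and $A_I=\sum_{i\in I}A_i$. The *width* and the *data width* at tolerance $\delta$ are
$$w=\max_I\,\max\{r_\delta(A_IA_J),\,r_\delta(\Pi_{I,J})\},\qquad s=\max_I\, r_\delta(A_ISA_J).$$
Clearly $s\le\operatorname{rank}S\le N$. Since $A_J=\mathrm{Id}-A_I$ commutes with $A_I$, we have
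$$\operatorname{rank}(A_IA_J)=\dim(\operatorname{im}A_I\cap\operatorname{im}A_J). \tag{1}$$
The right side is invariant under congruence, so it can be computed before normalizing.

**Brownian motion tree models.** The generators are $e_Ce_C^T$, where $e_C$ is the indicator vector of a clade $C$ of a rooted tree, and $\Theta=\mathbb R^M$. We build the decomposition from the leaves up. At each clade $C$, merge the sets belonging to its children one at a time, and then add the generator of $C$.

A set $I$ formed in this way involves a set $D$ of leaves, and the vectors $e_C$ for $C\in J$ are constant on $D$. Hence the intersection in (1) lies in $\mathbb Re_D$. The width is at most one at every tolerance.

**Colored covariance graph models.** Here $\sigma_{ij}=0$ for non-edges of a graph, and there are $k\geq 0$ color classes of entries that must be equal. Use the generators $e_ie_i^T$ and, for each edge, $(e_i\pm e_j)(e_i\pm e_j)^T$. Their sum lies between $\mathrm{Id}$ and $2n\,\mathrm{Id}$. Define $\Theta$ by $\theta^+_{ij}=-\theta^-_{ij}$ and the color equations. Then $\sigma_{ii}=\theta_i$ and $\sigma_{ij}=2\theta^+_{ij}$.

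Given a rooted tree decomposition of width $\tau\ge1$, assign each vertex and each edge to a bag that contains it. First merge the two generators of each edge. Then, at each bag, merge the sets of its children one at a time and add its own generators. The supports of $I$ and $J$ overlap only inside one bag, so (1) is at most $\tau+1$. The space $\Theta$ has a basis with disjoint supports, and at most $k+1$ of these supports meet both $I$ and $J$. Hence $w\le\max(\tau,k)+1$.

**Toeplitz matrices.** Fix $M\ge n$, put $\omega_j=\pi(j-\frac12)/M$, and let
$$A_j=\tfrac1M\big(\cos((a-b)\omega_j)\big)_{1\le a,b\le n},\qquad j=1,\dots,M. \tag{2}$$
For $q<n$, let $\Theta_q$ consist of the vectors $(f(\omega_j))_j$, where $f(\omega)=\gamma_0+2\sum_{k=1}^q\gamma_k\cos k\omega$. By discrete orthogonality of cosines, $\sum A_j=\mathrm{Id}$, and such a vector is mapped to the Toeplitz matrix with first row $(\gamma_0,\dots,\gamma_q,0,\dots,0)$. We use the decomposition whose vertices are the singletons and the sets $\{1,\dots,j\}$. Now the intersections in (1) are large, but we show in Section 5 that $w=O(\log (2M)\log(2/\delta))$.

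**Example 2.1.** In [STZ19, Example 3.2], the $3\times3$ Toeplitz model has two local maxima for a certain matrix $S_0$. Take the direct sum of $n/3$ copies of this model, with data $\mathbf 1\mathbf 1^T\otimes S_0$ of rank three. The width is at most three, and there are at least $2^{n/3}$ local maxima. Thus small width and few samples do not make the likelihood unimodal.

## 3. Exchanging partial solutions

This section treats a finite problem whose data are bounded by a number $R\ge16$. We are given:

- generators $A_1,\ldots,A_M$ and a decomposition, with $n,M\le R$;
- sets $U_i\subset[-R,R]^d$ of size at most $R$, where $d\le2$, and functions $\theta_i:U_i\to[-R,R]$;
- a matrix $S$ with $R^{-1}\mathrm{Id}\preceq S\preceq R\,\mathrm{Id}$;
- a positive semidefinite matrix $Q$ on $(\mathbb R^d)^M$ with $\|Q\|\le R$.

For $u\in\prod U_i$ put $\Sigma(u)=\sum\theta_i(u_i)A_i$ and
$$E(u)=F_S(\Sigma(u))+u^TQu .$$
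The last term will enforce the linear constraints $\Theta$. We assume that every vertex $I$ satisfies
$$r_\delta(A_IA_J)\le w,\qquad r_\delta(Q_{I,J})\le w,\qquad r_\delta(A_ISA_J)\le s. \tag{3}$$
The tolerance $\delta<1/4$ is fixed below. Exponents written $O(1)$ are absolute constants.

We use a routine estimate. If $\Sigma\succeq\lambda\,\mathrm{Id}$ and $\|\Sigma'-\Sigma\|\le\lambda/2$, then
$$|F_{S'}(\Sigma')-F_S(\Sigma)|\le 2n\big(\lambda^{-1}+\|S\|\lambda^{-2}\big)\|\Sigma'-\Sigma\|+2n\lambda^{-1}\|S'-S\|. \tag{4}$$

**Lemma 3.1.** *If $n\le R$, $S\succeq R^{-1}\mathrm{Id}$ and $F_S(\Sigma)\le R$, then $\Sigma\succeq R^{-4}\mathrm{Id}$.*

*Proof.* Put $y_j=1/(R\lambda_j)$, where $\lambda_j$ are the eigenvalues of $\Sigma$. Then
$$R\ge F_S(\Sigma)\ge\sum_j(y_j-\log y_j)-n\log R\ge\tfrac12\sum_jy_j-R\log R.$$
Hence $y_j\le4R^2$ for all $j$. ∎

Fix a vertex $I$. Split $\mathbb R^n=V_1\oplus V_0\oplus V_2$ according to whether the eigenvalue of $A_I$ is at least $1-2\delta$, strictly between $2\delta$ and $1-2\delta$, or at most $2\delta$. Subscripts $1,0,2$ denote blocks for this splitting.

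The eigenvalues $\lambda$ on $V_0$ satisfy $\lambda(1-\lambda)>\delta$. Moreover, $(A_ISA_J)_{12}=(A_I)_{11}S_{12}(A_J)_{22}$, and the two outer factors have inverses of norm at most two. So (3) gives
$$\dim V_0\le w,\qquad r_{4\delta}(S_{12})\le s. \tag{5}$$

For $v\in\prod_{i\in I}U_i$, put $\Sigma_I=\sum_{i\in I}\theta_i(v_i)A_i$ and $C=(\Sigma_I)_{11}$. We call $v$ *admissible* if $C\succeq R^{-5}\mathrm{Id}$. In that case we set
$$H=C^{-1}(\Sigma_I)_{10},\qquad G=(\Sigma_I)_{00}-H^TCH,\qquad P=H^TS_{11}H-H^TS_{10}-S_{01}H .$$
The *cost* and the *signature* of $v$ are
$$\varphi(v)=\log\det C+\operatorname{tr}(S_{11}C^{-1})+v^TQ_{I,I}v,\qquad \sigma(v)=\big(G,\;P,\;H^TS_{12},\;Q_{J,I}v\big).$$
We have $\|H\|\le R^6$ and $|\sigma(v)|\le R^{O(1)}$.

**Lemma 3.2.** *There is an absolute constant $c$ such that the following holds whenever $\gamma+\sqrt\delta\le R^{-c}$. Let $z\in\prod_{j\in J}U_j$ and $E(v,z)\le R$. Then $v$ is admissible. If $v'$ is admissible and $|\sigma(v')-\sigma(v)|\le\gamma$, then*
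$$\big|E(v',z)-E(v,z)-\varphi(v')+\varphi(v)\big|\le R^c(\gamma+\sqrt\delta).$$

*Proof.* By Cauchy–Schwarz,
$$|x^T\Sigma_Iy|\le R\,(x^TA_Ix)^{1/2}(y^TA_Iy)^{1/2}.$$
So the blocks of $\Sigma_I$ that involve $V_2$ have norm at most $R\sqrt{2\delta}$. The same holds for the blocks of $\Sigma_J=\sum_{j\in J}\theta_j(z_j)A_j$ that involve $V_1$. Deleting all these blocks from $\Sigma_I+\Sigma_J$ gives a matrix $\tilde\Sigma(v,z)$ at distance $O(R\sqrt\delta)$ from $\Sigma(v,z)$.

By Lemma 3.1, $\tilde\Sigma(v,z)\succeq\frac12R^{-4}\mathrm{Id}$. Its $(1,1)$ block is $C$, so $v$ is admissible.

Let $X$ be the identity matrix with its $(0,1)$ block replaced by $-H^T$. Then $X\tilde\Sigma X^T=C\oplus\Sigma^\circ$, and the diagonal blocks of $XSX^T$ on $V_1$ and $V_0\oplus V_2$ are $S_{11}$ and $S^\circ$. Here
$$\Sigma^\circ=\begin{bmatrix}G+(\Sigma_J)_{00}&(\Sigma_J)_{02}\\ (\Sigma_J)_{20}&(\Sigma_J)_{22}\end{bmatrix},\qquad S^\circ=\begin{bmatrix}S_{00}+P&S_{02}-H^TS_{12}\\ S_{20}-S_{21}H&S_{22}\end{bmatrix}.$$
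Since $\det X=1$, it follows that
$$F_S(\tilde\Sigma)+(v,z)^TQ(v,z)=\varphi(v)+\Big[F_{S^\circ}(\Sigma^\circ)+2z^TQ_{J,I}v+z^TQ_{J,J}z\Big]. \tag{6}$$
The bracket depends on $v$ only through $\sigma(v)$.

As a Schur complement of $\tilde\Sigma(v,z)$, the matrix $\Sigma^\circ$ is at least $\frac12R^{-4}\mathrm{Id}$. Replacing $v$ by $v'$ moves $\Sigma^\circ$ and $S^\circ$ by $O(\gamma)$. So $\Sigma^\circ$ remains at least $\frac14R^{-4}\mathrm{Id}$, and by (4) the bracket changes by at most $R^{O(1)}\gamma$.

Since $v'$ is admissible, its matrices $C^{-1}$ and $X$ have norm at most $R^{O(1)}$. Hence $\tilde\Sigma(v',z)\succeq R^{-O(1)}\mathrm{Id}$. By (4) again, the left side of (6) is within $R^{O(1)}\sqrt\delta$ of $E$, both at $(v,z)$ and at $(v',z)$. ∎

We now fix $\gamma=R^{-c-3}$, and $\delta=R^{-c'}\le\gamma^2$ with $c'$ a sufficiently large absolute constant. We select *representatives* at each vertex, from the leaves up.

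1. The candidates at a leaf $i$ are the elements of $U_i$. The candidates at any other vertex are the concatenations of a representative of one child with a representative of the other.
2. Discard the inadmissible candidates and scan the rest in order of increasing cost.
3. If the signature of a candidate is within $\gamma$ of that of an existing representative, assign the candidate to one such representative. Otherwise make it a representative and assign it to itself.

At the root we have $V_1=\mathbb R^n$, the signature is empty, and $\varphi=E$. So the root has at most one representative $u^\circ$.

Any $u\in\prod U_i$ can be *run* through these tables. Visit the vertices, children before parents. At the vertex $I$, the current restriction to $I$ is a candidate, and we replace it by its representative. This lowers $\varphi$ by an amount $d_I(u)\ge0$. The run fails if it meets an inadmissible candidate, and otherwise it ends at $u^\circ$.

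**Proposition 3.3.** *The tables are built in $R^{O((w+1)(w+s+1))}$ operations. If $E(u)\le R-1$, then the run of $u$ does not fail, and*
$$\Big|E(u)-E(u^\circ)-\sum_Id_I(u)\Big|\le\frac1R. \tag{7}$$
*In particular, $E(u^\circ)\le E(u)+1/R$.*

*Proof.* By (3) and (5), the matrices $S_{12}$ and $Q_{J,I}$ are within $4\delta$ of matrices of rank at most $s$ and $w$, respectively. Hence all signatures at $I$ are within $R^{O(1)}\delta\le\gamma/4$ of a fixed subspace of dimension at most $2w^2+ws+w$.

The projections of the representatives' signatures to that subspace are $\gamma/2$-separated and have norm at most $R^{O(1)}$. Comparing volumes bounds their number by $R^{O((w+1)(w+s+1))}$. This gives the running time.

A run makes fewer than $2R$ replacements. As long as $E\le R$, Lemma 3.2 shows that the next candidate is admissible, and that replacing it changes $E$ by $-d_I(u)$, up to an error of at most $2R^{-3}$. Since $d_I(u)\ge0$, the bound $E\le R$ persists by induction. Adding the errors gives (7). ∎

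## 4. Maximization and integration

Fix a presentation and a decomposition. Let $\kappa\ge2$, $0<\varepsilon\le1$ and $B=nM\kappa/\varepsilon$. Let $S\succeq0$ with $\|S\|\le\kappa$, and let $\mathcal B\subseteq[-\kappa,\kappa]^M$ be a product of closed intervals. The widths $w$ and $s$ are taken at tolerance $B^{-c''}$, for a sufficiently large absolute constant $c''$. The following is our main result.

**Theorem 4.1.** *Suppose that $\mathcal P=\{\theta\in\Theta\cap\mathcal B:\Sigma(\theta)\succeq\kappa^{-1}\mathrm{Id}\}$ is nonempty. In $B^{O((w+1)(w+s+1))}$ operations one can find $\hat\theta\in\Theta$ such that $\Sigma(\hat\theta)$ is positive definite and*
$$\ell(\Sigma(\hat\theta))\ge\max_{\theta\in\mathcal P}\ell(\Sigma(\theta))-\varepsilon .$$
*The point $\hat\theta$ is within distance $1/\kappa$ of $\mathcal B$. It lies in $\mathcal B$ if $\Theta=\mathbb R^M$.*

*Proof.* Let $\theta^*$ attain the maximum, and put $F^*=F_S(\Sigma(\theta^*))\le n\log\kappa+n\kappa^2$. Set $\eta=\varepsilon/(4n\kappa)$ and $S'=S+\eta\,\mathrm{Id}$. Then $F_S\le F_{S'}$ everywhere, and $F_{S'}(\Sigma(\theta^*))\le F^*+\varepsilon/4$.

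We choose constants $a$, $b$, $e$, in this order. Let $Q=B^a(\mathrm{Id}-\Pi)$. Let $U_i$ be a grid of mesh $B^{-b}$ in the $i$th side of $\mathcal B$, with $\theta_i(u_i)=u_i$. Apply Section 3 to $S'$ with $R=B^e$. For large $c''$, condition (3) holds with $s+w$ in place of $s$, because
$$Q_{I,J}=-B^a\Pi_{I,J},\qquad A_IS'A_J=A_ISA_J+\eta A_IA_J.$$

Round $\theta^*$ to a grid point $u^*$. Its penalty is at most $MB^{a-2b}$. If $b$ is large in terms of $a$, then (4) gives $E(u^*)\le F^*+\varepsilon/2$. For large $e$, Proposition 3.3 yields
$$E(u^\circ)\le F^*+3\varepsilon/4 .$$

Lemma 3.1, applied with a fixed power of $B$, shows that $\Sigma(u^\circ)\succeq B^{-O(1)}\mathrm{Id}$. Since $F_{S'}\ge n\log\eta$, we also have $B^a|u^\circ-\Pi u^\circ|^2\le B^{O(1)}$. These two exponents $O(1)$ do not depend on $a$, $b$, $e$.

Put $\hat\theta=\Pi u^\circ$. If $a$ is large, then $|\hat\theta-u^\circ|\le1/\kappa$, and (4) gives
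$$F_S(\Sigma(\hat\theta))\le F_{S'}(\Sigma(\hat\theta))\le F_{S'}(\Sigma(u^\circ))+\varepsilon/4\le F^*+\varepsilon.\qquad∎$$

The width computation in Section 2 now gives the first line of our table.

**Corollary 4.2.** *Consider a covariance graph model with $k$ colors, given with a tree decomposition of width $\tau\ge1$. Let $S$ come from $N$ samples, with $\|S\|\le\kappa$. In $(n\kappa/\varepsilon)^{O((\tau+k)(\tau+k+N))}$ operations one finds a matrix in the model whose log-likelihood is at least the maximum over all matrices in the model with spectrum in $[1/\kappa,\kappa]$, minus $\varepsilon$.*

Inequality (7) describes the whole likelihood surface, and not only its highest point. This allows Bayesian computations, however many modes there are. Consider a product prior $\nu=\nu_1\otimes\dots\otimes\nu_M$ on $\mathcal B$. We assume that we can compute the $\nu_i$-mass of an interval and sample from $\nu_i$ conditioned on it.

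**Theorem 4.3.** *Suppose that $\Theta=\mathbb R^M$, that $\Sigma(\theta)\succeq\kappa^{-1}\mathrm{Id}$ on $\mathcal B$, and that $N\le\kappa$. Within the time bound of Theorem 4.1 one can compute the marginal likelihood*
$$\int_{\mathcal B}\exp\big(\tfrac N2\,\ell(\Sigma(\theta))\big)\,d\nu(\theta)$$
*up to a factor $e^{\varepsilon}$. One can also sample from a distribution whose density with respect to the posterior lies in $[e^{-\varepsilon},e^{\varepsilon}]$.*

*Proof.* Partition each side of $\mathcal B$ into intervals of length at most $B^{-b}$, and let $U_i$ contain one point of each. Apply Section 3 with $Q=0$, with $S+B^{-b}\mathrm{Id}$ in place of $S$, and with $R=B^e$. For large $e$, all $u$ satisfy $E(u)\le R-1$. For large $b$ and $e$, inequalities (4) and (7) give
$$\Big|F_S(\Sigma(\theta))-E(u^\circ)-\sum_Id_I(u)\Big|\le\varepsilon/\kappa$$
whenever $\theta$ lies in the cell of $u$. It therefore suffices to sum and to sample the weights
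$$\nu(\text{cell of }u)\prod_I e^{-Nd_I(u)/2}.$$

Give a candidate at a leaf the prior mass of its interval. Give a candidate at any other vertex the product of the weights of its two constituent representatives. Give a representative $v'$ the sum of $\text{weight}(v)\,e^{-N(\varphi(v)-\varphi(v'))/2}$ over the candidates $v$ assigned to it. By induction, the weight of the representative $u^\circ$ is the required sum.

To sample, descend from the root, choosing candidates in proportion to their contributions. Then draw $\theta$ from the prior conditioned on the resulting cell. ∎

The bounds so far grow with the sample size. The next result removes that dependence, at the price of measuring the error per coordinate.

**Theorem 4.4.** *Let $\mathcal B\subseteq[1/\kappa,\kappa]^M$ meet $\Theta$, and let $m=\dim\mathcal L$. Let $S\succeq0$ be arbitrary with $\|S\|\le\kappa$. A randomized algorithm finds, with probability at least $0.9$, a point $\hat\theta\in\Theta$ with*
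$$\ell(\Sigma(\hat\theta))\ge\max_{\Theta\cap\mathcal B}\ell-\varepsilon n .$$
*It uses $B^{O((w+1)(w+N_0))}$ operations, where $N_0=O\big(\kappa^4\varepsilon^{-2}(1+m/n)\log(\kappa/\varepsilon)\big)$.*

For bounded $w$, $\kappa$ and $m/n$, this is polynomial time for every fixed $\varepsilon$.

*Proof.* Draw $N_0$ independent Gaussian vectors with covariance $S$, and let $\hat S$ be their sample covariance matrix. Let $\mathcal K$ be the set of $\Sigma\in\mathcal L$ with spectrum in $[1/(2\kappa),2\kappa]$.

For fixed $\Sigma\in\mathcal K$, the number $\operatorname{tr}(\hat S\Sigma^{-1})$ is a combination of $nN_0$ independent $\chi^2_1$ variables with coefficients in $[0,2\kappa^2/N_0]$. By Bernstein's inequality [Ver18, Section 2.8], it deviates from its mean $\operatorname{tr}(S\Sigma^{-1})$ by more than $\varepsilon n/8$ with probability at most $2\exp(-\Omega(\varepsilon^2nN_0/\kappa^4))$. Likewise, $\operatorname{tr}\hat S\le2n\kappa$ except with probability $2\exp(-\Omega(nN_0))$.

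In operator norm, $\mathcal K$ has a net of radius $\rho=\varepsilon/(100\kappa^3)$ and size at most $(5\kappa/\rho)^m$. Moving $\Sigma$ by $\rho$ inside $\mathcal K$ changes $\operatorname{tr}((\hat S-S)\Sigma^{-1})$ by at most $4\kappa^2\rho\cdot3n\kappa\le\varepsilon n/8$. A union bound shows that, with probability at least $0.9$,
$$\sup_{\mathcal K}|F_{\hat S}-F_S|\le\varepsilon n/4,\qquad \|\hat S\|\le2n\kappa .$$
Apply Theorem 4.1 to $\hat S$, with $2n\kappa$ and $\varepsilon/2$ in place of $\kappa$ and $\varepsilon$. Both its output and all points of $\Theta\cap\mathcal B$ are mapped into $\mathcal K$. The total error is at most $\varepsilon n/2+\varepsilon/2$. ∎

## 5. Toeplitz matrices

The *displacement rank* $\rho(Y)$ of a square matrix $Y=(y_{ab})$ is the rank of the matrix $(y_{a+1,b+1}-y_{ab})$, which has one row and one column fewer. The sample covariance matrix of $N$ series has $\rho\le2N$. The matrix obtained by averaging over all sliding windows of one long series has $\rho\le2$, although it may have full rank. A Toeplitz matrix has $\rho=0$.

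**Proposition 5.1.** *Consider the generators (2) with $\Theta=\Theta_q$. At tolerance $\delta\le1$ and for $\|S\|\le\kappa$, we have*
$$w=O\big(\log(2M)\log(2/\delta)\big),\qquad s=O\big((\rho(S)+1)\log(2M)\log(\kappa/\delta)\big).$$

*Proof.* Singletons contribute at most two, so let $I=\{1,\dots,j\}$ with $j<M$. Let $Z=\{e^{\pm i\omega_l}\}$ be the set of roots of $z^{2M}=-1$. It splits into $Z_I$ and $Z_J$ according to the index $l$.

For $k\le2M$, the matrix $V_k=(z^a/\sqrt{2M})_{z\in Z,\,0\le a<k}$ is an isometry. For a $k\times k$ matrix $Y$, let $X$ be the block of $V_kYV_k^*$ with rows in $Z_I$ and columns in $Z_J$.

We have $A_I=V_n^*\mathbf 1_{Z_I}V_n$. Thus $A_IYA_J$ is obtained from $X$ by multiplying with contractions. The same is true of $\Pi_{I,J}$, with $Y=\mathrm{Id}_{2q+1}$, because $\Pi$ is the restriction to even functions on $Z$ of the projection onto the span of $z^{-q},\dots,z^q$. It therefore suffices to bound $r_\delta(X)$. We use the rational approximation argument of [BT17].

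Extend $Y$ by zeros. Then
$$(1-z\bar z')X_{zz'}=\frac1{2M}\sum_{a,b=0}^kz^a\,(y_{ab}-y_{a-1,b-1})\,\bar z'^{\,b}.$$
So the matrix with entries $(z'-z)X_{zz'}$ has rank at most $\rho(Y)+4$.

Put $\alpha=\pi j/M$, and consider the Möbius function
$$x(z)=\frac{e^{i\alpha}z-1}{e^{i\alpha}-z}=\frac{\sin\frac12(\alpha+\omega)}{\sin\frac12(\alpha-\omega)},\qquad z=e^{i\omega}.$$
It is positive on $Z_I$ and negative on $Z_J$. On $Z$ both angles are odd multiples of $\pi/(4M)$, so $1/(2M)\le|x|\le2M$. With $K=\lceil\log_22M\rceil$ and $t\ge1$, let
$$g(z)=\prod_{l=-K}^K\left(\frac{x(z)-2^l}{x(z)+2^l}\right)^t=\frac{g_1(z)}{g_2(z)} .$$
The polynomials $g_1,g_2$ have degree at most $(2K+1)t$. On $Z_I$, each fraction in the product has modulus at most $1$, and one has modulus at most $1/3$. Hence $|g|\le3^{-t}$ on $Z_I$. By symmetry, $|1/g|\le3^{-t}$ on $Z_J$. Now write
$$X_{zz'}=g(z)X_{zz'}g(z')^{-1}+\frac{(z'-z)X_{zz'}}{g_2(z)g_1(z')}\cdot\frac{g_1(z')g_2(z)-g_1(z)g_2(z')}{z'-z}.$$
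The first summand is a matrix of norm at most $9^{-t}\|Y\|$. The last fraction is a polynomial of degree less than $(2K+1)t$ in $z$. Rank is submultiplicative under entrywise products, so the second summand has rank at most $(\rho(Y)+4)(2K+1)t$. Choose the least $t\geq 1$ with $9^{-t}\|Y\|\le\delta$. ∎

In the next two theorems, $S\succeq0$ satisfies $\|S\|\le\kappa$, and $B=n\kappa/\varepsilon$.

**Theorem 5.2.** *Let $0\le q<n$, and consider Toeplitz matrices with $\gamma_k=0$ for $k>q$. In*
$$\exp O\big((\rho(S)+1)\log^5B\big)$$
*operations one finds a positive definite matrix of this form whose log-likelihood is at least the maximum over all such matrices with spectrum in $[1/\kappa,\kappa]$, minus $\varepsilon$.*

*Proof.* Take $M=n$. A matrix in the comparison class has $|\gamma_k|\le\kappa$, so its parameter lies in $[-2n\kappa,2n\kappa]^n$. Apply Theorem 4.1 with $2n\kappa$ in place of $\kappa$. Proposition 5.1 gives $w=O(\log^2B)$ and $s=O((\rho(S)+1)\log^2B)$. ∎

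The case $q=n-1$ is the full Toeplitz model. The method also reaches ARMA models, which are not linear. For $p,q<n$, let $\mathcal A_\kappa$ be the set of pairs $(\phi,\psi)$ of cosine polynomials of degrees at most $p$ and $q$, with values in $[1/\kappa,\kappa]$. Such a pair defines the stationary ARMA$(p,q)$ process with spectral density $f=\psi/\phi$. Its covariance matrix $T(f)$ has entries $\frac1\pi\int_0^\pi f(\omega)\cos((a-b)\omega)\,d\omega$.

**Theorem 5.3.** *Within the time bound of Theorem 5.2, one finds a pair in $\mathcal A_{2\kappa}$ whose exact log-likelihood is at least the maximum over $\mathcal A_\kappa$, minus $\varepsilon$.*

*Proof.* For a pair in $\mathcal A_{2\kappa}$, we have $f\ge1/(4\kappa^2)$. Bernstein's inequality for trigonometric polynomials gives $|f'|\le32n\kappa^4$. The midpoint rule then yields
$$\Big\|T(f)-\sum_jf(\omega_j)A_j\Big\|=O(n^2\kappa^4/M).$$
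Take $M$ to be a large fixed power of $B$. By (4), replacing $T(f)$ by this sum changes $\ell$ by at most $\varepsilon/4$.

Apply Section 3 with $d=2$. Let $U_j$ be a fine grid of pairs $(\phi_j,\psi_j)\in[1/\kappa,\kappa]^2$, and put $\theta_j=\psi_j/\phi_j$. Let
$$Q=B^a\big((\mathrm{Id}-\Pi_p)\oplus(\mathrm{Id}-\Pi_q)\big),$$
where $\Pi_p,\Pi_q$ project onto $\Theta_p,\Theta_q$. Condition (3) follows from Proposition 5.1. Choose the ridge $\eta$, the mesh and $R$ as in the proof of Theorem 4.1, with $\varepsilon/2$ and $\kappa^2$ in place of $\varepsilon$ and $\kappa$.

As in that proof, projecting the two components of $u^\circ$ onto $\Theta_p$ and $\Theta_q$ moves them by at most $B^{O(1)-a/2}$. For large $a$, the projected pair is $\varepsilon/2$-optimal for the discretized likelihood, in comparison with all of $\mathcal A_\kappa$. Its values at the nodes lie within $1/(8\kappa)$ of $[1/\kappa,\kappa]$. Every $\omega\in[0,\pi]$ is within $\pi/(2M)$ of a node. So Bernstein's inequality shows that, for $M$ as large as above, the pair lies in $\mathcal A_{2\kappa}$. The two discretization errors add at most $\varepsilon/2$. ∎

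## 6. Brownian motion tree models

Theorems 4.1, 4.3 and 4.4 apply to trees with $w\le1$. When the branch lengths are nonnegative, as is usual in phylogenetics, we can dispense with $\kappa$. The reason is that signatures can then be compared on a relative scale.

Fix a rooted tree with $n$ leaves and without unary vertices, and let $\Sigma(\theta)=\sum_C\theta_Ce_Ce_C^T$ with $\theta\ge0$. The data are distinct nonzero vectors $x_1,\dots,x_n\in\mathbb R^N$, and $S=(x_i^Tx_j/N)$. Put $x_0=0$ and $|x|_N^2=|x|^2/N$. After rescaling, the numbers $|x_i-x_j|_N^2$ for $0\le i<j\le n$ lie in $[1,\Delta]$. We call $\Delta$ the *aspect ratio*.

**Theorem 6.1.** *The likelihood attains its maximum over $\theta\ge0$. Branch lengths whose log-likelihood is within $\varepsilon$ of the maximum can be found in $(2n\log(2\Delta)/\varepsilon)^{O(N)}$ operations.*

*Proof.* We first bound the maximizer. By [SUZ20, Theorem 2.6], if $\theta\ge0$ and $\Sigma(\theta)$ is invertible, then $K=\Sigma(\theta)^{-1}$ is a diagonally dominant M-matrix. That is,
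$$y^TKy=\sum_{0\le i<j\le n}p_{ij}(y_i-y_j)^2\quad\text{with } p_{ij}\ge0,\ y_0=0 .$$
Optimizing the scale of $\theta$ gives $\operatorname{tr}(SK)=n$. Then $\sum p_{ij}\le n$, so $\|K\|\le2n$, and $F_S=n-\log\det K$. By compactness, $F_S$ attains its minimum $F^*$ at some $\theta^*$, and $\Sigma(\theta^*)\succeq\mathrm{Id}/(2n)$.

Put $k=e_C^TKe_C=\sum_{i\in C,\,j\notin C}p_{ij}$, where $j$ may be $0$. We have $k\theta_C\le1$, and
$$\frac{\partial F_S}{\partial\theta_C}=k-\Big|\sum_{i\in C,\,j\notin C}p_{ij}(x_i-x_j)\Big|_N^2\ge k-k^2\Delta .$$
This is positive if $\theta_C>\Delta$. Hence $\theta_C^*\le\Delta$.

Let $h=\varepsilon/(10n^4)$. Round each $\theta^*_C$ up to the grid of numbers $h(1+h)^l\le2\Delta$, $l\ge0$. Since $\|\sum e_Ce_C^T\|\le2n^2$, the new matrix lies between $\Sigma(\theta^*)$ and $(1+5n^3h)\Sigma(\theta^*)$. So $F_S$ increases by at most $\varepsilon/2$.

We shall also use that
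$$F_S(\Sigma(\theta))\le F^*+1\quad\Longrightarrow\quad t:=\operatorname{tr}(SK)\le4n. \tag{8}$$
Indeed, optimizing the scale lowers $F_S$ by $t-n-n\log(t/n)$, which must be at most one.

Now take a vertex $I$ of the decomposition in Section 2, other than a single internal clade. It involves a set $D$ of leaves. Grid values on $I$ define a positive definite matrix $\Sigma_I$ indexed by $D$. Let $X_D$ have rows $x_i^T$ for $i\in D$, and put
$$\tau=\frac1{\mathbf 1^T\Sigma_I^{-1}\mathbf 1},\qquad a=\tau\Sigma_I^{-1}\mathbf 1,\qquad \mu=X_D^Ta,$$
$$t_I=\tfrac1N\operatorname{tr}\big((X_D-\mathbf 1\mu^T)^T\Sigma_I^{-1}(X_D-\mathbf 1\mu^T)\big).$$
Felsenstein's pruning identity [Fel73] states that
$$F_S=\varphi+F_{\rm red},\qquad \varphi=\log\det\Sigma_I-\log\tau+t_I .$$
Here $F_{\rm red}$ is the objective for the tree in which the part $I$ is replaced by one leaf, with datum $\mu$ and branch length $\tau$. Moreover $t=t_I+t_{\rm red}$, where $t_{\rm red}\ge0$ is the trace term of $F_{\rm red}$. Call the grid values on $I$ admissible if $t_I\le4n$.

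By the M-matrix property, $a$ is a probability vector. The entries of $\Sigma_I$ are nonnegative, so
$$\tau=a^T\Sigma_Ia\ge\tfrac1n\min_i(\Sigma_I)_{ii}.$$
In particular $h/n\le\tau\le2n\Delta$. Cauchy–Schwarz gives $|x_i-\mu|_N^2\le(\Sigma_I)_{ii}\,t_I$. So, for admissible values, $\mu$ is within $|\cdot|_N$-distance $2n\sqrt\tau$ of some $x_i$.

Sort the admissible candidates into cells, first by $l=\lfloor\gamma^{-1}\log\tau\rfloor$ and then by the cube of side $\gamma e^{l\gamma/2}$ that contains $\mu$. By comparing volumes, the number of occupied cells is at most
$$n\cdot O\big(\gamma^{-1}\log(2n\Delta/h)\big)\cdot O(n/\gamma)^N .$$
Run the procedure of Section 3, keeping one candidate of least cost $\varphi$ in each cell. For a single internal clade keep all grid values. At the root return the candidate with least $F_S$.

Suppose the current parameter has $F_S\le F^*+1$. By (8), its restriction to $I$ is admissible and $t_{\rm red}\le4n$. Replace this restriction by the representative of its cell. Then $\varphi$ does not increase, and the reduced covariance matrix changes by a factor between $e^{-\gamma}$ and $e^\gamma$ in the semidefinite order.

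The datum $\mu$ moves by at most $\gamma\sqrt\tau$. The diagonal entry of the reduced inverse matrix at the new leaf is at most $1/\tau$. So the new trace term is at most $e^\gamma(\sqrt{t_{\rm red}}+\gamma)^2$, and $F_S$ increases by $O(\gamma n)$.

There are $O(n)$ replacements. Let $\gamma$ be a small constant times $\varepsilon/n^2$. Starting from the rounded maximizer, the bound $F_S\le F^*+\varepsilon$ then persists up to the root. ∎

We have not determined how small the width of a general model can be, and we do not expect our bounds to help for generic subspaces. In every example above, a good presentation was supplied by the structure of the model.

**Problem 6.2.** Given only a basis of $\mathcal L$, find a presentation and a decomposition of nearly minimal width. Can the exponent in Theorem 4.1 be made linear in $w$?

## References

[And70] T. W. Anderson, Estimation of covariance matrices which are linear combinations or whose inverses are linear combinations of given matrices, in *Essays in Probability and Statistics*, 1970.

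[AR26] C. Améndola and G. Riffo, Likelihood geometry of moving average and autoregressive processes, arXiv:2607.04046.

[BFGK26] A. Bhathena, S. Fattahi, A. Gómez and S. Küçükyavuz, Solving convex quadratic optimization with indicators over structured graphs, arXiv:2603.02103.

[BLW82] J. Burg, D. Luenberger and D. Wenger, Estimation of structured covariance matrices, *Proc. IEEE* 70 (1982).

[BT17] B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, *SIAM J. Matrix Anal. Appl.* 38 (2017).

[BW25] D. Busbib and A. Wiesel, The optimization landscape of Carathéodory decomposition of Toeplitz covariances, arXiv:2511.01605.

[CA23] Y. Chen and M. Anitescu, Scalable physics-based maximum likelihood estimation using hierarchical matrices, arXiv:2303.10102.

[CCMN24] J. I. Coons, S. Cox, A. Maraj and I. Nometa, ML degrees of Brownian motion tree models: star trees and root invariance, preprint, 2024.

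[CDR07] S. Chaudhuri, M. Drton and T. Richardson, Estimation of a covariance matrix with zeros, *Biometrika* 94 (2007).

[CG07] W. Cunningham and J. Geelen, On integer programming and the branch-width of the constraint matrix, *IPCO* 2007.

[Fel73] J. Felsenstein, Maximum-likelihood estimation of evolutionary trees from continuous characters, *Amer. J. Hum. Genet.* 25 (1973).

[GKM10] P. Gopalan, A. Klivans and R. Meka, Polynomial-time approximation schemes for knapsack and related counting problems using branching programs, preprint, 2010.

[HKP22] M. Hochstenbach, T. Košir and B. Plestenjak, Numerical methods for rectangular multiparameter eigenvalue problems, with applications to finding optimal ARMA and LTI models, arXiv:2212.01867.

[IK75] O. Ibarra and C. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, *J. ACM* 22 (1975).

[MRT05] P. G. Martinsson, V. Rokhlin and M. Tygert, A fast algorithm for the inversion of general Toeplitz matrices, *Comput. Math. Appl.* 50 (2005).

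[MS12] S. Mahalanabis and D. Štefankovič, Subset selection for Gaussian Markov random fields, preprint, 2012.

[STZ19] B. Sturmfels, S. Timme and P. Zwiernik, Estimating linear covariance models with numerical nonlinear algebra, arXiv:1909.00566.

[SUZ20] B. Sturmfels, C. Uhler and P. Zwiernik, Brownian motion tree models are toric, *Kybernetika* 56 (2020).

[THS+21] M. Truell, J.-C. Hütter, C. Squires, P. Zwiernik and C. Uhler, Maximum likelihood estimation for Brownian motion tree models based on one sample, arXiv:2112.00816.

[Ver18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[WI23] J. Wheeler and E. Ionides, Revisiting inference for ARMA models: improved fits and superior confidence intervals, arXiv:2310.01198.

[ZUR17] P. Zwiernik, C. Uhler and D. Richards, Maximum likelihood estimation for linear Gaussian covariance models, *J. R. Stat. Soc. B* 79 (2017).
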